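\documentclass[12pt]{article}

\usepackage{amssymb,amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gr}{{\rm Gr}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\diam}{{\rm diam\,}}
\newcommand{\osc}{{\rm osc\,}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\tos}{\rightrightarrows}
\newcommand{\cF}{{\cal F}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\one}{{\bf 1}}

\newenvironment{proof}[1][Proof]
         {\begin{trivlist}\item[{\bf #1.}]}{{\hfill $\square$} \end{trivlist}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{rem}[theo]{Remark}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\begin{document}

\title{\LARGE\bf Prevalent variational principles for supinf problems in compact metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
For a supinf problem with continuous data in compact metric spaces, the continuous perturbations which make it well-posed are known to be residual. We ask when they are also prevalent, that is, when the remaining ones form a Haar null set. For perturbations $g(x)+h(y)$ we characterize the constraint mappings for which this holds for every objective that is Lipschitz in the leader's variable $x$. In particular, if $x$ ranges over a cube and the objective is H\"older in $x$, it holds exactly when the constraint mapping is constant or single-valued. For unconstrained problems on a cube, with uncountably many choices for the follower, the sharp condition on the modulus of continuity in $x$ is of Dini--Lipschitz type. For general perturbations $u(x,y)$, prevalence holds exactly when the follower has a single feasible reply to all but countably many $x$.
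\end{abstract}

\section{Introduction and preliminary results}

Throughout, $X$ and $Y$ are nonempty compact metric spaces, with both metrics denoted by $d$, and $f:X\times Y\to\R$ is continuous. The mapping $K:X\tos Y$ is upper and lower semicontinuous and has nonempty compact values, so its graph $\Gr(K)$ is compact. We consider the problem
$$
(P)\qquad \sup_{x\in X}\inf_{y\in Kx}f(x,y).
$$
It describes a game in which a leader picks $x$ and a follower answers with the point of $Kx$ that is worst for the leader. A point $x_0$ at which the supremum is attained is a {\it sup-solution}. If in addition $y_0$ minimizes $f(x_0,\cdot)$ on $Kx_0$, then $(x_0,y_0)$ is a {\it solution}. Following \cite{KL}, a sequence $(x_n,y_n)\in\Gr(K)$ is {\it optimizing} if both $f(x_n,y_n)$ and $\inf_{Kx_n}f(x_n,\cdot)$ tend to the value of (P), and (P) is {\it well-posed} if every such sequence converges to a solution. In our setting cluster points of optimizing sequences are solutions, so well-posedness means that the solution is unique.

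Let $N_f$ be the set of pairs $(g,h)\in C(X)\times C(Y)$ for which the problem with objective $f(x,y)+g(x)+h(y)$ is not well-posed. Let $\tilde N_f$ be the set of $u\in C(X\times Y)$ for which the problem with objective $f+u$ is not well-posed. All function spaces carry the sup-norm. Kenderov and Lucchetti \cite{KL} proved that $\tilde N_0$ is of the first Baire category. Gaumont, Kamburova and Revalski \cite[Theorems 3.3 and 3.4]{GKR}, continuing \cite{GKaR}, proved this for both $N_f$ and $\tilde N_f$, in a more general topological setting than ours. In their theorems the two spaces of perturbations behave alike, and constraints make no difference.

We ask whether these sets are also small in the sense of measure. A Borel subset $N$ of a separable Banach space is {\it Haar null} \cite{Chr} if there is a Borel probability $\mu$, called a {\it witness}, such that $\mu(N-z)=0$ for all vectors $z$. Its complement is then {\it prevalent} \cite{HSY}. Thus we ask for one random perturbation which makes the problem well-posed almost surely, whichever deterministic perturbation has been added before.

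For maximization on a compact metric space the answer is positive by a standard convexity argument. Other refinements of generic well-posedness for one-level problems, in terms of porosity or Lebesgue measure, are given in \cite{DR,ILR}. For smooth two-level problems, prevalent regularity of the follower's problem at almost every $x$ is studied in \cite{JLB}; see also \cite{JHH}. Statements about almost every $x$ do not settle our question, because the leader is attracted to the exceptional points. For instance, let $f(x,y)=xy$ on $[-1,1]\times\{-1,1\}$, without constraints. Whenever $h$ is small and $g$ has Lipschitz constant less than $1$, the leader chooses the only $x$ at which the follower is indifferent. We know of no earlier result on whether $N_f$ or $\tilde N_f$ is Haar null.

It turns out that measure distinguishes cases which category does not. Our main result, Theorem \ref{main}, gives two conditions on the rectangles contained in $\Gr(K)$ which together are necessary and sufficient for $N_f$ to be Haar null for every $f$ Lipschitz in $x$. Theorem \ref{joint} determines when $\tilde N_f$ is Haar null. For $X=Y=[0,1]$ they give the following.
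\begin{itemize}
\item Without constraints, $N_f$ is Haar null if $f$ has modulus of continuity $o(1/\log(1/r))$ in $x$. This is false with $O$ in place of $o$.
\item With the constraints $Kx=[0,x]$, the set $N_f$ is not Haar null for any $f$.
\item In both cases, $\tilde N_f$ is not Haar null for any $f$.
\end{itemize}

We collect some facts used below. For $h\in C(Y)$ put
$$
w_h(x):=\min_{y\in Kx}\{f(x,y)+h(y)\}.
$$
By Berge's theorem $w_h\in C(X)$, and clearly $\|w_h-w_{h'}\|\le\|h-h'\|$. The sup-solutions for $f+g+h$ are the maximizers of $w_h+g$. The solutions depend on the perturbation with closed graph \cite[Propositions 2.3 and 2.4]{GKR}. Hence $N_f$, $\tilde N_f$ and their subsets considered below are $F_\sigma$-sets.

Countable unions of Haar null sets are Haar null \cite{Chr}. A Borel set which meets every line of a fixed direction in a countable set is Haar null. By restriction and translation, a witness can be taken with compact support in any prescribed ball. We write $\lambda$ for Lebesgue measure and $B(x,r)$ for open balls.

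If $Z$ is a compact metric space and $\cF\subset C(Z)$ is nonempty and compact, then
$$
\rho_{\cF}(z,z'):=\sup_{v\in\cF}|v(z)-v(z')|
$$
is a continuous pseudometric, by the Arzel\`a--Ascoli theorem. Using the compactness of a support to defeat a prospective witness is a familiar method (see \cite{Do}). Here it takes the form of an exact penalty, which confines a player to a given set.

\begin{lemma}\label{penalty}
Let $Z$ and $\cF$ be as above, and let $D\subset Z$ be nonempty and closed. Every $u\in C(D)$ has an extension $\bar u\in C(Z)$ such that $\max_Z(v+\bar u)=\max_D(v+u)$ for all $v\in\cF$. The same statement holds for minima.
\end{lemma}

\begin{proof}
Take any continuous extension $u_1$, let $\rho:=\rho_{\cF+u_1}$, and put $\bar u:=u_1-\dist_\rho(\cdot,D)$. For minima, change signs.
\end{proof}

Section 2 studies when a random perturbation can keep the maximum of a function away from a moving level set. Section 3 contains the variational principles and their converses.

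\section{Ties at the maxima of randomly perturbed functions}

Call a nonempty compact set $A\subset X$ {\it thin} if for every $\eps>0$ it can be covered by finitely many balls $B(x_i,r_i)$, with $x_i\in A$ and $r_i>0$, such that
$$
\sum_i e^{-\eps/r_i}<\eps .
$$
Otherwise call it {\it thick}. Thinness means that the Hausdorff measure of $A$ with gauge $e^{-c/r}$ vanishes for every $c>0$. In particular, compact sets of finite Hausdorff dimension are thin. We use the same definition with a continuous pseudometric in place of $d$.

In the two propositions of this section, $\{\varphi=t\}$ plays the role of the set where the follower is indifferent. The first one uses the stability of the index of a maximum under exponential noise, an idea taken from the analysis of ``follow the perturbed leader'' by Kalai and Vempala \cite{KV}.

\begin{prop}\label{thin}
Let $A\subset X$ be compact and thin for a continuous pseudometric $\rho$ on $X$. There is a Borel probability $\mu$ on $C(X)$ with the following property. Let $F:X\times[0,1]\to\R$ be continuous and $1$-Lipschitz in the second variable, and let $\varphi:A\to\R$ be Lipschitz for $\rho$. Then, for $\mu\otimes\lambda$-almost every $(g,t)$, no maximizer of $F(\cdot,t)+g$ on $X$ belongs to $\{x\in A:\varphi(x)=t\}$.
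\end{prop}

\begin{proof}
All balls refer to $\rho$. For each $n\ge1$ cover $A$ by balls $B(x_i,r_i)$, $1\le i\le k$, such that the numbers $\sigma_i:=nr_i$ satisfy
$$
\sum_i\exp(-2^{-n}/\sigma_i)<2^{-n}.\leqno{(1)}
$$
We suppress the dependence of the cover on $n$. Note that (1) forces $\sigma_i<1$. Take continuous $\beta_i:X\to[0,1]$ equal to $1$ on $B(x_i,r_i)$ and to $0$ outside $B(x_i,2r_i)$. With independent exponential random variables $\xi_i$ of mean $1$, define the random continuous function
$$
g_n(x):=\max\bigl\{0,\ \max_i\,(\sigma_i\xi_i+\log\beta_i(x))\bigr\}.
$$
Take the $g_n$ independent. By (1), the event $\|g_n\|>2^{-n}$ has probability less than $2^{-n}$. So $\sum_ng_n$ converges in $C(X)$ almost surely, and we let $\mu$ be its law.

Let $F$ and $\varphi$ be given, and let $L$ be a Lipschitz constant of $\varphi$. The exceptional pairs $(g,t)$ form a closed set. Fix $n$, condition on all $g_l$ with $l\ne n$, and absorb their sum into $F$. Put
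$$
Z_0(t):=\max_XF(\cdot,t),\qquad Z_i(t):=\sigma_i\xi_i+\max_X\{F(\cdot,t)+\log\beta_i\}.
$$
These functions are $1$-Lipschitz, and the largest of them equals $\max_X\{F(\cdot,t)+g_n\}$. For $i\ge1$ let $p_i(t)$ be the probability that $Z_i(t)$ is the largest. Ties have probability zero, so $\sum_ip_i(t)\le1$.

Given the variables $\xi_l$, $l\ne i$, the event defining $p_i(t)$ reads $\sigma_i\xi_i\ge a(t)$, where $a$ is nonnegative and $2$-Lipschitz. Its conditional probability is $e^{-a(t)/\sigma_i}$. Hence $p_i(t)\le e^2p_i(t')$ when $|t-t'|\le\sigma_i$, and therefore
$$
\sup_tp_i(t)\le\frac{e^2}{\sigma_i}\int_0^1p_i(t)\,dt.\leqno{(2)}
$$

Suppose that $x\in A$ maximizes $F(\cdot,t)+g_n$ and that $\varphi(x)=t$. Since the balls cover $A$, we have $g_n(x)=\sigma_i\xi_i+\log\beta_i(x)$ for some $i\ge1$. Then $Z_i(t)$ is the largest, and $t$ belongs to $\varphi(A\cap B(x_i,2r_i))$, a nonrandom set of diameter at most $4Lr_i$. By (2), the exceptional pairs have conditional measure at most
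$$
\sum_i4Lr_i\sup_tp_i(t)\le\frac{4e^2L}{n}\int_0^1\sum_ip_i(t)\,dt\le\frac{4e^2L}{n}.
$$
The same bound holds without conditioning, and $n$ is arbitrary.
\end{proof}

To show that thinness cannot be weakened we use the ultrametric skeleton theorem, in the following special case.

\begin{theo}{\rm (Mendel and Naor \cite[Theorem 1.1]{MN})}\label{skeleton}
There is a constant $\Lambda$ with the following property. For every compact metric space $(A,d)$ and Borel probability $\nu_0$ on $A$ there are a compact set $A'\subset A$, an ultrametric $\rho$ on $A'$ with $d\le\rho\le\Lambda d$, and a Borel probability $\nu$ on $A'$ such that $\nu(\overline B(x,r))\le\nu_0(\overline B(x,\Lambda r))^{1/2}$ for all closed $d$-balls $\overline B(x,r)$.
\end{theo}

Let $\Omega:=\prod_{n\ge1}\{0,1\}^{2^{n+1}}$, so that the $n$-th coordinate of a point of $\Omega$ is a binary word of length $2^{n+1}$. The next lemma follows a route used for power gauges in \cite{KMZ,Kl}. Its first step is the duality proof of Frostman's lemma (cf. \cite{Ho}), which we include because our gauges are not doubling.

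\begin{lemma}\label{coding}
If $A$ is thick, there are a compact set $\Sigma\subset A$, a number $b>0$ and a continuous surjection $\pi=(\pi_n):\Sigma\to\Omega$ such that $d(x,x')\ge b2^{-n}$ whenever $\pi_n(x)\ne\pi_n(x')$.
\end{lemma}

\begin{proof}
Let $\eps$ be a number for which the definition of thinness fails. Choose $c_0$ with $\sum_{n\ge1}2^n\exp(-\eps2^{n-2})<c_0\eps$. We claim that some probability $\nu_0$ on $A$ satisfies
$$
\nu_0(B(x,2^{-n}))\le a_n:=c_0\exp(-\eps2^{n-2})\qquad(x\in A,\ n\ge1).\leqno{(3)}
$$
Each of these conditions is weak$^*$ closed. If the claim fails, finitely many of them, for balls $B_i$ of radii $2^{-n_i}$, are inconsistent. The minimax theorem for matrix games then gives $\gamma_i\ge0$ with $\sum_i\gamma_ia_{n_i}=1$ and $\sum_i\gamma_i1_{B_i}\ge1$ on $A$. Consequently the sets
$$
A_n:=\Bigl\{x\in A:\sum_{i:\,n_i=n}\gamma_i1_{B_i}(x)\ge2^{-n}\Bigr\}
$$
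cover $A$. A subset of $A_n$ with mutual distances at least $2^{1-n}$ has at most one point in each $B_i$ with $n_i=n$, so it has at most $2^n/a_n$ points. Take a maximal such subset for each $n$, and the balls of radius $2^{1-n}$ about its points. This is a finite cover of $A$ with
$$
\sum e^{-\eps/r}\le\sum_n2^na_n^{-1}\exp(-\eps2^{n-1})<\eps,
$$
a contradiction. So (3) holds for some $\nu_0$.

Apply Theorem \ref{skeleton}. There is $c>0$ such that closed $\rho$-balls of small radius $r$ have $\nu$-measure at most $e^{-c/r}$. The closed $\rho$-balls of radius $\Lambda b2^{-n}$ form a finite clopen partition ${\cal P}_n$ of $A'$, and ${\cal P}_{n+1}$ refines ${\cal P}_n$. Choose $b$ so small that, for all $n\ge1$, the members of ${\cal P}_n$ have measure at most $q_n:=2^{-2^{n+3}}$.

Consider a union of members of ${\cal P}_n$ which has measure at least $q_{n-1}$. By collecting members one at a time, we find in it $2^{2^{n+1}}$ disjoint unions of members of ${\cal P}_n$, each of measure in $[q_n,2q_n)$. There is enough mass because $2^{2^{n+1}}\cdot2q_n\le q_{n-1}$. Label these sets by the words of length $2^{n+1}$. Start with $A'$ and $n=1$, and repeat the operation in each of the sets obtained. Let $\Sigma$ consist of the points retained at every step, and let $\pi_n(x)$ be the label of the set containing $x$ at step $n$. The map $\pi$ is continuous, and it is onto by compactness. Points with different $n$-th labels lie in different members of ${\cal P}_n$, which gives the required inequality.
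\end{proof}

We also need a point at which a monotone function has small weighted increments. The averaging below is in the spirit of Russo's formula \cite{Ru}. Order ${\cal J}:=\prod_{n\ge1}\{0,1,\dots,2^{n+1}\}$ coordinatewise. Let ${\bf e}_n$ be the unit vectors, $\one_0:=0$ and $\one_n:={\bf e}_1+\dots+{\bf e}_n$.

\begin{lemma}\label{monotone}
Let $m:{\cal J}\to\R$ be Borel and nonincreasing, and let $\osc m:=\max m-\min m$. There is $j\in{\cal J}$, with $j_n<2^{n+1}$ for all $n$, such that
$$
\sum_{n\ge1}2^n\,[m(j+\one_{n-1})-m(j+\one_n)]\le4\,\osc m .
$$
\end{lemma}

\begin{proof}
Write $\partial_n(j):=m(j-{\bf e}_n)-m(j)\ge0$ when $j_n\ge1$. Let $\theta,\eta_1,\eta_2,\dots$ be independent and uniform on $[0,1]$, and define $j=j(\theta,\eta)$ by $j_n:=\lfloor2^n(\theta+\eta_n)\rfloor$.

For fixed $\eta$ the path $\theta\mapsto j(\theta,\eta)$ is nondecreasing. Its $n$-th coordinate jumps at the times $\tau=i2^{-n}-\eta_n$ in $(0,1]$, where $i$ is an integer. For almost every $\eta$, no two coordinates jump at the same time. If coordinate $n$ jumps at $\tau$, then $j(\theta,\eta)\le j(\tau,\eta)-{\bf e}_n$ for all $\theta<\tau$. Hence the intervals $[m(j(\tau,\eta)),\,m(j(\tau,\eta)-{\bf e}_n)]$ belonging to different jumps do not overlap, and their total length is at most $\osc m$.

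Take expectations, and in the terms of coordinate $n$ substitute $\theta=i2^{-n}-\eta_n$. Writing $j^{n,i}$ for $j(\theta,\eta)$ with its $n$-th coordinate replaced by $i$, we obtain
$$
\sum_n\E\sum_{i:\ \theta\le i2^{-n}\le\theta+1}\partial_n(j^{n,i})\le\osc m .
$$
For fixed $\theta$ and $\eta_n\in[2^{-n},1]$, the coordinate $j_n$ takes only values $i$ occurring in the inner sum, each with probability at most $2^{-n}$. Therefore
$$
\sum_n2^n\,\E[\partial_n(j);\ \eta_n\ge2^{-n}]\le\osc m.\leqno{(4)}
$$

Let $W$ be the event that $\eta_l\le1-2^{-l}$ for all $l$. Its probability is $\prod_l(1-2^{-l})>1/4$, and on $W$ we have $j_n<2^{n+1}$ for all $n$. Adding $2^{-l}$ to $\eta_l$ for every $l\le n$ maps $W$ into $\{\eta_n\ge2^{-n}\}$, preserves measure, and changes $j$ to $j+\one_n$. So (4) gives $\E[\sum_n2^n\partial_n(j+\one_n);\,W]\le\osc m$, and some outcome in $W$ yields the required $j$.
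\end{proof}

\begin{prop}\label{thick}
If $A\subset X$ is compact and thick, there is $L>0$ with the following property. For every Borel probability $\mu$ on $\{g\in C(X):\|g\|\le1/64\}$ there are a compact set $D\subset A$ and an $L$-Lipschitz function $\varphi:D\to[0,1]$ such that, for a set of pairs $(g,t)$ of $\mu\otimes\lambda$-measure at least $1/2$, the function $g-|\varphi-t|$ attains its maximum over $D$ at a point where $\varphi=t$.
\end{prop}

\begin{proof}
Take $\Sigma$, $b$ and $\pi$ from Lemma \ref{coding}, and put $L:=2/b$. For $\zeta\in\Omega$ and $j\in{\cal J}$ let $\Sigma(\zeta,j)$ be the nonempty compact set of those $x\in\Sigma$ for which, for every $n$, the words $\pi_n(x)$ and $\zeta_n$ have the same first $j_n$ letters. The maximum of $g$ over $\Sigma(\zeta,j)$ is upper semicontinuous in $(g,\zeta,j)$. Let $m(j)$ be its mean when $g$ has law $\mu$ and $\zeta$ is independent of $g$ and uniform on $\Omega$. Then $m$ is Borel and nonincreasing, and $\osc m\le1/32$. Fix $j$ as in Lemma \ref{monotone}.

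Given $\zeta$, put $D:=\Sigma(\zeta,j)$. For $x\in D$ let $s_n(x)$ be the letter of $\pi_n(x)$ in position $j_n+1$, and let
$$
s(x):=(s_n(x))_{n\ge1},\qquad\varphi(x):=\sum_n2^{-n}s_n(x).
$$
Every binary sequence occurs as $s(x)$. If $s(x)$ and $s(x')$ first differ at place $n$, then $|\varphi(x)-\varphi(x')|\le2^{1-n}\le L\,d(x,x')$. Thus $\varphi$ is $L$-Lipschitz.

For a finite binary word $v$, let $G_v$ be the maximum of $g$ over the points $x\in D$ for which $s(x)$ begins with $v$. For nonempty $v$, let $v^-$ be $v$ without its last letter, and put $\Delta_v:=G_{v^-}-G_v\ge0$ and $\Delta:=\sum_v\Delta_v$. The mean of $2^{-n}\sum_{|v|=n}G_v$ over $(g,\zeta)$ is $m(j+\one_n)$. Hence the mean of $\Delta$ is the sum in Lemma \ref{monotone}, and we can fix $\zeta$ so that
$$
\int\Delta\,d\mu\le1/8.\leqno{(5)}
$$

Fix $g$ with $\Delta<\infty$. Let $I_v$ be the closed dyadic interval coded by $v$. Let $\kappa$ be the measure of total mass $2\Delta$ obtained by placing mass $\Delta_v$ at both endpoints of each $I_v$. Call $t\in[0,1]$ {\it good} if $\kappa(J)\le\lambda(J)$ for every closed, possibly degenerate, interval $J\ni t$. Every other $t$ lies in an open interval $J$ with $\kappa(J)>\lambda(J)$. A finite family of intervals has a subfamily with the same union which covers no point more than twice. So the points which are not good have measure at most $4\Delta$.

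Let $t$ be good and let $s$ be a binary expansion of $t$. Let $x_t$ maximize $g$ on $\{x\in D:s(x)=s\}$. Then $\varphi(x_t)=t$ and, by compactness, $g(x_t)=\lim_lG_{s|l}$, where $s|l$ consists of the first $l$ digits. Suppose that $x\in D$ and that $s(x)$ first differs from $s$ at place $n$. For $l\ge n$ the interval $I_{s|l}$ contains $t$ and does not have $\varphi(x)$ in its interior. So one of its endpoints belongs to the closed interval $J$ between $t$ and $\varphi(x)$. It follows that
$$
g(x)-g(x_t)\le G_{s|(n-1)}-g(x_t)=\sum_{l\ge n}\Delta_{s|l}\le\kappa(J)\le|\varphi(x)-t|.
$$
Thus $x_t$ maximizes $g-|\varphi-t|$ on $D$. The set of pairs in the statement is closed, and by (5) its measure is at least $1-4/8$.
\end{proof}

\section{Prevalent variational principles for supinf problems}

Let $M$ be the open set of those $x\in X$ for which $Kx$ has more than one point, and let $\Gamma:=\Gr(K)\cap(M\times Y)$. A {\it rectangle} is a set $A\times B$ with $A\subset X$ and $B\subset Y$. Consider the conditions:
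\begin{itemize}
\item[{\rm (B1)}] $\Gamma$ is a countable union of rectangles;
\item[{\rm (B2)}] $\Gr(K)$ contains no compact rectangle $A\times B$ with $A$ thick and $B$ uncountable.
\end{itemize}
Since $\Gr(K)$ is closed, (B1) says equivalently that $\Gamma$ is covered by countably many compact rectangles contained in $\Gr(K)$. Lipschitz and H\"older conditions in $x$ are always meant to be uniform in $y$. Recall that $X$ and $Y$ are compact metric spaces and that $K$ is continuous with nonempty compact values.

\begin{theo}\label{main}
The following are equivalent:
\begin{enumerate}
\item[{\rm (a)}] for every $f\in C(X\times Y)$ which is Lipschitz in $x$, the supinf problem for $f+g+h$ is well-posed for a prevalent set of $(g,h)\in C(X)\times C(Y)$;
\item[{\rm (b)}] $K$ satisfies (B1) and (B2).
\end{enumerate}
\end{theo}

When (B1) fails, prevalence fails for every objective and in a strong form.

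\begin{theo}\label{moving}
Suppose that (B1) fails. Then for every $f\in C(X\times Y)$ and every Borel probability $\mu$ on $C(X)\times C(Y)$ we have $\sup_z\mu(N_f-z)=1$.
\end{theo}

The proof rests on an ordered variant of the perfect set argument for open graphs, due to Feng \cite{Fe} and Todor\v cevi\'c \cite{To}. Related dichotomies for unions of rectangles can be found in \cite{LZ}.

\begin{lemma}\label{halfgraph}
If (B1) fails, there is $(x_*,y_*)\in\Gamma$ with the following property. Let $O$ be a neighbourhood of this point, $\rho$ a continuous pseudometric on $X\times Y$, and $T\subset\R$ a Cantor set. Then there is a continuous map $s\mapsto(x_s,y_s)$ from $T$ into $O\cap\Gr(K)$ which is $1$-Lipschitz for $\rho$ and satisfies
$$
y_s\notin Kx_{s'}\quad\mbox{whenever }s<s'.\leqno{(6)}
$$
\end{lemma}

\begin{proof}
Remove from $\Gamma$ all its relatively open subsets which can be covered by countably many rectangles contained in $\Gr(K)$. By the Lindel\"of property, the remainder $Z$ is nonempty, and no nonempty relatively open subset of $Z$ has such a cover. Each of these subsets therefore contains points $(x,y)$ and $(x',y')$ with $y\notin Kx'$, since otherwise the product of its projections would lie in $\Gr(K)$. Take any $(x_*,y_*)\in Z$.

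Adding a product metric to $\rho$, we may assume that $\rho$ is a compatible metric. Starting with $T_\emptyset=T$, cut each $T_v$ into a left part $T_{v0}$ and a right part $T_{v1}$ at a gap, of length $\gamma_v$, which meets the middle third of its convex hull. Since $\Gr(K)$ is closed, we can choose inductively nonempty relatively open sets $O_v\subset Z$ such that $\overline{O_\emptyset}\subset O$, $O_{v0}\cup O_{v1}\subset O_v$, the $\rho$-diameter of $O_v$ is at most $\gamma_v$, and
$$
y\notin Kx'\quad\mbox{for all }(x,y)\in\overline{O_{v0}},\ (x',y')\in\overline{O_{v1}}.
$$
Let $(x_s,y_s)$ be the common point of the sets $\overline{O_v}$ with $s\in T_v$. If $s<s'$, then $s\in T_{v0}$ and $s'\in T_{v1}$ for some $v$, and $s'-s\ge\gamma_v$. This gives both assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{moving}]
Fix $0<\eta<1/4$ and a compact set $\cQ$ with $\mu(\cQ)>1-\eta$. Let $H>0$ be a bound for $|f+h|$, $(g,h)\in\cQ$. Take $(x_*,y_*)$ from Lemma \ref{halfgraph} and $y^*\in Kx_*\setminus\{y_*\}$. Put $\delta:=d(y_*,y^*)/2$, $q(y):=4Hd(y,y^*)/\delta$ and
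$$
O:=\{(x,y):\dist(y^*,Kx)<\delta/2,\ d(y,y_*)<\delta\}.
$$
For $(x,y)\in O$ and $(g,h)\in\cQ$ we have $-H\le w_{h+q}(x)<3H$. So every minimizer of $f(x,\cdot)+h+q$ on $Kx$ lies in $B(y^*,\delta)$, and hence differs from $y$.

Let $R>0$ and let $T\subset[0,R]$ be a Cantor set with $\lambda(T)\ge(1-\eta)R$. Let $\rho_1$ be the pseudometric on $Y$ defined by the compact family $\{f(x,\cdot)+h:x\in X,\ (g,h)\in\cQ\}$. Let $\rho_2$ be the pseudometric on $X\times Y$ defined by the compact family of all the functions $g$, $f+h$ and $w_{h+q}$ with $(g,h)\in\cQ$. Apply Lemma \ref{halfgraph} with $\rho=\rho_1+\rho_2/\eta$. Then $\rho_1(y_s,y_{s'})\le|s-s'|$, and
$$
g(x_s),\quad f(x_s,y_s)+h(y_s),\quad w_{h+q}(x_s)\quad\mbox{are $\eta$-Lipschitz in }s.\leqno{(7)}
$$
By (6), both $s\mapsto x_s$ and $s\mapsto y_s$ are injective.

We first make $y_s$ an optimal reply to $x_s$. The function
$$
p_0(y):=\max\bigl(\{0\}\cup\{s+\rho_1(y,y_s):s\in T,\ y\in Kx_s\}\bigr)
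$$
is bounded and upper semicontinuous. If $y_{s'}\in Kx_s$, then $s\le s'$ by (6), and so $s+\rho_1(y_{s'},y_s)\le s'$. Hence $p_0(y_{s'})=s'$. The function equal to $p_0$ on $\{y_s:s\in T\}$ and to $\max p_0$ elsewhere is thus a lower semicontinuous majorant of $p_0$. Hahn's insertion theorem gives $p\in C(Y)$ with $p\ge p_0$ and $p(y_s)=s$. By the definition of $\rho_1$, for $(g,h)\in\cQ$,
$$
w_{h+p}(x_s)=f(x_s,y_s)+h(y_s)+s .
$$

For $t\in J:=[-4H,R+4H]$ put $h_t:=\min\{p,q+t\}$, so that $w_{h+h_t}=\min\{w_{h+p},w_{h+q}+t\}$. By Lemma \ref{penalty} there is $g_0\in C(X)$ with $g_0(x_s)=-s/2$ such that all the functions $w_{h+h_t}+g+g_0$, for $(g,h)\in\cQ$ and $t\in J$, attain their maxima on $\{x_s:s\in T\}$. The value of such a function at $x_s$ is $\min\{\alpha(s),\beta(s)+t\}$, where
\begin{align*}
\alpha(s)&:=g(x_s)+f(x_s,y_s)+h(y_s)+s/2,\\
\beta(s)&:=g(x_s)+w_{h+q}(x_s)-s/2 .
\end{align*}
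By (7), $\alpha$ is nondecreasing and $\beta$ is nonincreasing.

Let $t=\alpha(s)-\beta(s)$ for some $s\in T$. Then $t\in J$, and by monotonicity $x_s$ is a sup-solution. The optimal replies to $x_s$ include $y_s$ and the minimizers of $f(x_s,\cdot)+h+q$ on $Kx_s$, which differ from $y_s$. So $(g+g_0,h+h_t)\in N_f$.

By (7), the map $\alpha-\beta$ multiplies distances by at least $1-2\eta$. For each $(g,h)\in\cQ$ the numbers $t$ just considered therefore fill a set of measure at least $(1-2\eta)\lambda(T)$. Fubini's theorem gives $t\in J$ with
$$
\mu(N_f-(g_0,h_t))\ge(1-\eta)^2(1-2\eta)\frac{R}{R+8H}.
$$
Let $R\to\infty$ and then $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume (b), and let $f$ be Lipschitz in $x$. Take a dense sequence $(p_k)$ in $C(X)$. If $x$ maximizes $w_h+g+tp_k$, then $p_k(x)$ is a subgradient at $t$ of the convex function $t\mapsto\max_X(w_h+g+tp_k)$. So the set of $(g,h)$ for which $p_k$ is not constant on the sup-solutions meets each line of direction $(p_k,0)$ in a countable set. Hence the sup-solution is unique outside a Haar null set.

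It remains to exclude two solutions $(x,y_0)$, $(x,y_1)$ with $y_0\ne y_1$. Both lie in $\Gamma$. Intersect the second sides of the compact rectangles from (B1) with the closures of the members of a countable base of $Y$, and take the resulting rectangles in pairs. This gives countably many triples $(A,B_0,B_1)$ of nonempty compact sets with
$$
A\times(B_0\cup B_1)\subset\Gr(K),\qquad B_0\cap B_1=\emptyset,
$$
such that every $(x,y_0,y_1)$ as above belongs to one of the products $A\times B_0\times B_1$. Fix a triple, and let $N$ be the closed set of pairs $(g,h)$ having two such solutions with $(x,y_0,y_1)\in A\times B_0\times B_1$. It suffices to show that $N$ is Haar null.

Take a continuous $\psi:Y\to[0,1]$ equal to $0$ on $B_0$ and to $1$ on $B_1$. For arbitrary $(g_0,h_0)$ put
\begin{align*}
F(x,t)&:=w_{h_0+t\psi}(x)+g_0(x),\\
\varphi(x)&:=\min_{B_0}\{f(x,\cdot)+h_0\}-\min_{B_1}\{f(x,\cdot)+h_0\}.
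\end{align*}
Then $F$ is continuous and $1$-Lipschitz in $t$, and $\varphi$ is Lipschitz. If $(g_0+g,h_0+t\psi)\in N$, then some maximizer $x\in A$ of $F(\cdot,t)+g$ satisfies $\varphi(x)=t$. When $A$ is thin, take $\mu$ from Proposition \ref{thin} with $\rho=d$. It does not depend on $(g_0,h_0)$, so the image of $\mu\otimes\lambda|_{[0,1]}$ under $(g,t)\mapsto(g,t\psi)$ is a witness for $N$.

When $A$ is thick, $B_0\cup B_1$ is countable by (B2). Splitting $N$ into countably many parts, we may assume that $B_i=\{y_i\}$. Then $\varphi$ differs by a constant from $\chi:=f(\cdot,y_0)-f(\cdot,y_1)$. The pseudometric $\rho(x,x'):=|\chi(x)-\chi(x')|$ does not depend on $(g_0,h_0)$, and $A$ is thin for it because $\chi(A)$ is a compact subset of $\R$. So Proposition \ref{thin} again provides a witness, and (a) follows.

\medskip

Conversely, assume (a). Theorem \ref{moving} gives (B1). Suppose that $A\times B$ violates (B2), and take $L$ from Proposition \ref{thick}. The set ${\cal L}$ of all $L$-Lipschitz functions $X\to[-1,1]$ is compact and convex in $C(X)$. The set $B$ contains a Cantor set, which can be mapped continuously onto ${\cal L}$. By Dugundji's extension theorem there is a continuous $\Phi:Y\to{\cal L}$ with $\Phi(B)={\cal L}$. Put $f(x,y):=\Phi(y)(x)$.

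By (a), $N_f$ has a witness $\mu$, and we may assume that its support $\cQ$ is compact and that $\|g\|,\|h\|\le1/64$ on $\cQ$. Take $D$ and $\varphi$ from Proposition \ref{thick} for the first marginal of $\mu$, and extend $\varphi$ to a member of ${\cal L}$. Choose $y_+,y_-\in B$ with $\Phi(y_\pm)=\pm\varphi$. These points are distinct, since $\varphi$ is not constant. Take $\psi\in C(Y)$ with $\psi(y_\pm)=\mp1$.

By Lemma \ref{penalty} there is $h_0\in C(Y)$, vanishing at $y_\pm$, such that $f(x,\cdot)+h+h_0+\tau\psi$ attains its minimum over $Y$ on $\{y_+,y_-\}$ for all $x\in X$, $(g,h)\in\cQ$ and $|\tau|\le2$. For $x\in A$ both points are feasible, and so
$$
w_{h+h_0+\tau\psi}(x)=\frac{h(y_+)+h(y_-)}2-|\varphi(x)-t|,\qquad t:=\tau-\frac{h(y_+)-h(y_-)}2 .
$$
If $\varphi(x)=t$, both $y_+$ and $y_-$ are optimal replies. A second application of Lemma \ref{penalty} gives $g_0\in C(X)$, vanishing on $D$, such that all the functions $w_{h+h_0+\tau\psi}+g+g_0$ attain their maxima on $D$. Thus $(g+g_0,h+h_0+\tau\psi)\in N_f$ whenever $(g,t)$ is one of the pairs in Proposition \ref{thick}. For fixed $h$, the passage from $t$ to $\tau$ is a translation taking $[0,1]$ into $[-2,2]$. Hence
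$$
\int_{-2}^2\mu\bigl(N_f-(g_0,h_0+\tau\psi)\bigr)\,d\tau\ge1/2,
$$
which is impossible for a witness.
\end{proof}

\begin{rem}{\rm
Condition (B1) is necessary for each individual objective, while (B2) is necessary only for the class as a whole. For example, if $f\equiv0$, the function $\varphi$ in the first half of the proof is constant and we may take $\rho\equiv0$. So $N_0$ is Haar null if and only if (B1) holds. We do not characterize the individual functions $f$ with $N_f$ Haar null when (B1) holds and (B2) fails.
}\end{rem}

We give three consequences. On a connected space, (B1) leaves only two possibilities for $K$.

\begin{cor}\label{connected}
Let $X$ be connected and of finite Hausdorff dimension, and let $f\in C(X\times Y)$ be H\"older in $x$. Then $N_f$ is Haar null if and only if $K$ is constant or single-valued.
\end{cor}

\begin{proof}
For some $0<\alpha\le1$ the function $f$ is Lipschitz in $x$ for the metric $d^\alpha$. The Hausdorff dimension remains finite in this metric, so (B2) holds. By Theorems \ref{main} and \ref{moving}, $N_f$ is Haar null exactly when (B1) holds. Constant and single-valued mappings satisfy (B1).

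Conversely, let countably many compact rectangles $A_i\times B_i\subset\Gr(K)$ cover $\Gamma$. For $x\in M$ we have $\diam Kx=\diam(B_i\cup B_k)$ for some $i,k$. So the continuous function $x\mapsto\diam Kx$ has countable range and is constant. If it is zero, $K$ is single-valued. Otherwise $M=X$, and for each $y$ the continuous function $x\mapsto\dist(y,Kx)$ takes only the values $\dist(y,B_i)$. These functions are then constant, and so is $K$.
\end{proof}

\begin{cor}\label{dini}
Let $X=[0,1]^k$, $k\ge1$, let $Y$ be uncountable, and let $Kx=Y$ for all $x$. Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and concave, with $\omega(0)=0$. Then $N_f$ is Haar null for all $f\in C(X\times Y)$ satisfying $|f(x,y)-f(x',y)|\le\omega(|x-x'|)$ if and only if
$$
\liminf_{r\to0^+}\omega(r)\log(1/r)=0.\leqno{(8)}
$$
\end{cor}

\begin{proof}
Give $X$ the metric $\omega(|x-x'|)$. Since $N_{cf}=cN_f$ for $c>0$, and compact subsets of thin sets are thin, Theorem \ref{main} reduces the claim to the equivalence of (8) with thinness of $X$. The cube is covered by $O(r^{-k})$ balls of radius $\omega(r)$, and (8) gives $\liminf_{r\to0^+}r^{-k}e^{-\eps/\omega(r)}=0$ for every $\eps>0$. So (8) implies thinness. If (8) fails, there are $c,c'>0$ such that every ball of radius $r$ in the new metric has volume at most $c'e^{-c/r}$. Every cover then satisfies $\sum_ie^{-c/r_i}\ge1/c'$, so $X$ is thick.
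\end{proof}

\begin{cor}
The set $N_f$ is Haar null for every $f\in C(X\times Y)$ if and only if (B1) holds and $\Gr(K)$ contains no rectangle with two uncountable sides.
\end{cor}

\begin{proof}
Every continuous $f$ is Lipschitz in $x$ for the compatible metric $d(x,x')+\|f(x,\cdot)-f(x',\cdot)\|$. So the property in question means that (B1) and (B2) hold for all compatible metrics on $X$. Countable compact sets are thin for every such metric. If $A$ is compact and uncountable, take a continuous $\chi:X\to[0,1]$ with $\chi(A)=[0,1]$ and a modulus $\omega$ violating (8). For the metric $d(x,x')+\omega(|\chi(x)-\chi(x')|)$, the set $A$ has a thick $1$-Lipschitz image, so it is thick.
\end{proof}

We now turn to perturbations from $C(X\times Y)$. Here the exceptional set is Haar null only in a degenerate case. In all other cases, every random perturbation can be shifted so that, with high probability, the follower is indifferent between {\it all} feasible replies to some sup-solution.

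\begin{theo}\label{joint}
Let $f\in C(X\times Y)$.
\begin{enumerate}
\item[{\rm (a)}] If $M$ is countable, then $\tilde N_f$ is Haar null.
\item[{\rm (b)}] If $M$ is uncountable, then $\tilde N_f$ is not Haar null. More precisely, for every Borel probability $\mu$ on $C(X\times Y)$ and every $\eps\in(0,1)$ there are $u_0\in C(X\times Y)$ and a compact set $\cQ$ with $\mu(\cQ)\ge1-\eps$ such that, for each $u\in\cQ$, the solution set for $f+u_0+u$ contains $\{x\}\times Kx$ for some $x\in M$.
\end{enumerate}
\end{theo}

\begin{proof}
Take a dense sequence $(\psi_k)_{k\ge1}$ in $C(Y)$ with $\|\psi_k\|\le k$.

(a) The convexity argument from the proof of Theorem \ref{main} makes the sup-solution unique outside a Haar null set. For fixed $x\in M$, the same argument with the concave functions $t\mapsto\min_{Kx}\{(f+u)(x,\cdot)+t\psi_k\}$ makes the optimal reply to $x$ unique outside a Haar null set. Take the union over $x\in M$.

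(b) By translation we may assume that $f\equiv0$. Put
$$
c_u(x):=\sum_k2^{-k}\min_{y\in Kx}\{u(x,y)+\psi_k(y)\},\qquad\hat u(x,y):=u(x,y)-c_u(x).
$$
The map $u\mapsto c_u\in C(X)$ is continuous, and $c_{\hat u}=0$. If $v(x,\cdot)\le u(x,\cdot)$ on $Kx$ with strict inequality somewhere, then $c_v(x)<c_u(x)$, as is seen by taking $\psi_k$ close to $-u(x,\cdot)$. Consequently the continuous function
$$
\gamma(x,u,v):=\max_{y\in Kx}\{\hat v(x,y)-\hat u(x,y)\}
$$
is nonnegative, and it vanishes only if $\hat u=\hat v$ on $\{x\}\times Kx$.

Fix a Cantor set $P\subset M$. We construct finite families of pairs $(Q,U)$, where the sets $Q\subset C(X\times Y)$ are disjoint and compact with total measure greater than $1-\eps$, and the sets $U$ are disjoint, nonempty and clopen in $P$. We begin with a single pair $(Q,P)$.

At step $n$, refine each pair $(Q,U)$ as follows. Pick $x\in U$. The image of $\mu|_Q$ under $u\mapsto\hat u(x,\cdot)\in C(Kx)$ is carried, up to an arbitrarily small mass, by finitely many disjoint compact sets of diameter less than $2^{-n}$. Let $Q_i\subset Q$ be their preimages, with the loss so small that the total measure stays above $1-\eps$. By compactness there is $\delta>0$ such that $\gamma(x,\cdot,\cdot)>\delta$ on $Q_i\times Q_l$ for $i\ne l$. Hence $x$ has a neighbourhood $V$ in $U$ such that, for all $x',x''\in V$,
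$$
|c_u(x')-c_u(x'')|\le\delta\le\gamma(x',u,v)\qquad(u\in Q_i,\ v\in Q_l,\ i\ne l),\leqno{(9)}
$$
$$
\gamma(x',u,v)<2^{-n}\qquad(u,v\in Q_i).\leqno{(10)}
$$
Choose disjoint nonempty clopen sets $U_i\subset V$ of diameter less than $2^{-n}$, and replace $(Q,U)$ by the pairs $(Q_i,U_i)$.

Let $\cQ$ be the compact set of functions retained at every step, so that $\mu(\cQ)\ge1-\eps$. For $u\in\cQ$ let $x_u$ be the common point of the corresponding sets $U$. The map $u\mapsto x_u$ is continuous. If $x_u=x_v$, then $u$ and $v$ are never separated, and (10) gives $\gamma(x_u,u,v)=0$. So the formula
$$
u_1(x_v,y):=-\hat v(x_v,y)\qquad(v\in\cQ,\ y\in Kx_v)
$$
defines a function on a compact subset of $X\times Y$. It is continuous, because $(v,y)\mapsto(x_v,y)$ is a continuous surjection between compact metric spaces, hence a quotient map. Extend $u_1$ continuously to $X\times Y$. For $u,v\in\cQ$ we have
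$$
\min_{y\in Kx_v}(u_1+u)(x_v,y)=c_u(x_v)-\gamma(x_v,u,v)\le c_u(x_u),
$$
where for $x_u\ne x_v$ we use (9) at the step which separates $u$ from $v$. On the other hand, $u_1+u$ equals $c_u(x_u)$ on the whole of $\{x_u\}\times Kx_u$. Finally, apply Lemma \ref{penalty} to the functions $x\mapsto\min_{Kx}(u_1+u)(x,\cdot)$, $u\in\cQ$. It gives $g_0\in C(X)$, vanishing on $D:=\{x_v:v\in\cQ\}$, such that each $u_1+g_0+u$ has a sup-solution in $D$. Then $u_0:=u_1+g_0$ has the required property, with $x=x_u$.
\end{proof}

We close by explaining the restriction to compact spaces. If $X$ is a noncompact metric space, prevalence already fails when $Y$ is a singleton and $f\equiv0$, where (P) is an ordinary maximization problem. Indeed, let $\cQ$ be a compact set of bounded continuous functions on $X$, and let $(x_n)$ be a sequence of distinct points with no cluster point. By the Arzel\`a--Ascoli theorem on $\cQ$, we may assume that $g(x_n)$ tends to a limit $\ell(g)$ uniformly in $g\in\cQ$. Take a bounded continuous $\chi>0$ with $\chi(x_n)\to0$, and put
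$$
g_0(x):=-\chi(x)-\max_{g\in\cQ}|g(x)-\ell(g)|.
$$
For every $g\in\cQ$, the supremum of $g+g_0$ is $\ell(g)$ and is not attained. The perturbations without a solution thus contain a translate of every compact set, and no tight probability can be a witness for them.

\end{document}
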